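# A short proof of asymptotic normality in partial functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the limit theorem of Tang and Jin (2019) for the scalar coefficients in partial functional linear regression. The proof uses one spectral gap and never estimates an individual eigenfunction. It also exposes a truncation bias that is missing from the published statement. Under the original assumptions, we prove the theorem with this bias included, and we prove the published conclusion in every case in which it is true. The convergence rate of the estimated slope function and the oracle property of the penalized estimator follow in a few lines each. A Gaussian example shows that the correction cannot be avoided.

**Keywords** Partial functional linear regression · Functional principal component analysis · Spectral projection · Asymptotic normality

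## 1 Introduction

Regression on a random curve is commonly carried out by replacing the curve with its leading empirical principal component scores. The theory of this method must account for the error in those components while their number grows; see Hall and Horowitz (2007) and Cardot et al. (2007). When a vector $Z=(Z_1,\ldots,Z_d)^T$ is observed along with a curve $X$ on a compact interval $\mathcal T$, the corresponding model is

$$Y=\int_{\mathcal T}\gamma(t)X(t)\,\mathrm dt+Z^T\beta_0+\varepsilon. \tag{1.1}$$

Shin (2009) proved asymptotic normality of the principal component estimator of $\beta_0$. Shin and Lee (2012) studied prediction, and Kong et al. (2016) treated high-dimensional covariates. The main theorem of Tang and Jin (2019, Theorem 2.1) asserts asymptotic normality under weaker conditions than Shin's on the eigenvalues and the truncation level, and without linearity of $E(Z|X)$. Their proof, the only one we know of in this generality, expands each empirical score. It takes five lemmas and imports an eigenfunction expansion from Hall and Horowitz (2007), eigenvalue sums from Cardot et al. (2007), and a uniform eigenfunction bound from Tang (2015).

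In this paper, we replace that argument by two short lemmas. The first shows that truncating $\gamma$ in the empirical eigenbasis and in the population eigenbasis gives two signal vectors in $\mathbb R^n$ whose unnormalized Euclidean distance tends to zero. The second shows that the sample residuals of $Z$ approach the population residuals in mean square. The theorem is then read off from the normal equations. Beyond elementary Hilbert space facts, we use only Weyl's eigenvalue inequality, the law of large numbers and the central limit theorem.

The published statement needs a correction. Its assumptions allow the truncation level to grow so slowly that $\sqrt n(\hat\beta-\beta_0)$ diverges. It also tacitly treats a constrained projection as an orthogonal one. We keep its five assumptions unchanged, prove a limit theorem that includes the bias, and deduce a necessary and sufficient condition for the published conclusion.

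Several ingredients are known. Regression on residuals is the method of Robinson (1988) and Speckman (1988), and smoothing bias in partially linear models goes back to Rice (1986). The eigenvector identity that we use underlies the theorem of Davis and Kahan (1970). Reiß and Wahl (2020) control spectral projections through pairs of indices on opposite sides of a cut. Wahl (2018) applies this approach to compare principal component regression with its population version, and Yan and Yao (2026) use the same geometry for discretely observed curves. The passage from convex eigenvalues to harmonic sums is due to Cardot et al. (2007), who study the difference of the two truncations by contour integration. What we add is the direct bound in the empirical norm in Lemma A.1 and the reduction of the limit theorem to it.

Section 2 states the results on estimation, Sect. 3 treats variable selection, and Sect. 4 gives the counterexample. The proofs are in the Appendix.

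## 2 Estimation method and asymptotic results

Let $X$ be a centered random element of $L_2(\mathcal T)$. Its covariance operator $K$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Put $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_j=\langle\gamma,\phi_j\rangle$. The error $\varepsilon$ is independent of $(X,Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$.

We observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\ldots,n$, of $(X,Z,Y)$. Boldface denotes stacking over the sample, so that $\mathbf Y\in\mathbb R^n$ and $\mathbf Z$ is an $n\times d$ matrix. The operator $\hat Kh=n^{-1}\sum_i\langle X_i,h\rangle X_i$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots\ge0$ and eigenfunctions $\hat\phi_k$, which we complete to an orthonormal basis. With $\hat\xi_{ik}=\langle X_i,\hat\phi_k\rangle$ and a nonrandom truncation level $m=m_n$, define

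$$P=\Big(\sum_{k\le m}\frac{\hat\xi_{ik}\hat\xi_{lk}}{n\hat\lambda_k}\Big)_{i,l\le n},\qquad \tilde Y=(I-P)\mathbf Y,\qquad \tilde Z=(I-P)\mathbf Z,\qquad \hat\Omega=\frac1n\tilde Z^T\tilde Z.$$

The estimators of Tang and Jin are

$$\hat\beta=(\tilde Z^T\tilde Z)^{-1}\tilde Z^T\tilde Y,\qquad \hat\gamma=\sum_{k\le m}\frac{\hat\phi_k}{n\hat\lambda_k}\sum_{i=1}^n(Y_i-Z_i^T\hat\beta)\hat\xi_{ik}. \tag{2.1}$$

Limit statements about an estimator include the assertion that it is defined with probability tending to one. The following five assumptions are those of Tang and Jin.

**Assumption 1** $\int_{\mathcal T}EX(t)^4\,\mathrm dt<\infty$ and $E\xi_j^4\le C_1\lambda_j^2$ for all $j$.

**Assumption 2** $\lambda_j=\varphi(1/j)$ for all $j$, where $\varphi$ is convex on $[0,1]$ and $\varphi(0)=0$.

**Assumption 3** $|\gamma_j|\le C_2j^{-\delta}$ for all $j$, where $\delta>3/2$.

**Assumption 4** $m\to\infty$ and $m/(\sqrt n\,\lambda_m)\to0$.

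**Assumption 5** $E\|Z\|^4<\infty$.

To describe the dependence between $Z$ and $X$, let $g_j=(g_{1j},\ldots,g_{dj})^T=E(Z\xi_j)/\lambda_j$. Bessel's inequality gives $\sum_j\lambda_j\|g_j\|^2\le E\|Z\|^2$, so we may define

$$H=Z-\sum_{j\ge1}g_j\xi_j,\qquad \Omega=E(HH^T),\qquad b_m=\sum_{j>m}\lambda_j\gamma_jg_j. \tag{2.2}$$

Thus $H$ is orthogonal to every score, and $b_m$ is the covariance of $Z$ with the discarded signal $\sum_{j>m}\gamma_j\xi_j$.

**Theorem 2.1** *Let Assumptions 1–5 hold and let $\Omega$ be invertible. Then $\hat\Omega\to_p\Omega$ and*

$$\sqrt n\,\big(\hat\beta-\beta_0-\hat\Omega^{-1}b_m\big)\to_d N(0,\sigma^2\Omega^{-1}). \tag{2.3}$$

*In particular, $\sqrt n(\hat\beta-\beta_0)\to_d N(0,\sigma^2\Omega^{-1})$ whenever $\sqrt n\,b_m\to0$.*

No decay condition is placed on the $g_j$. Tang and Jin instead use the residual $H_r^*=Z_r-G_r^*$, where $G_r^*$ is the best mean square approximation to the coordinate $Z_r$ from the class

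$$\mathcal G=\Big\{\sum_jc_j\xi_j:\ |c_j|\le C_3j^{-\delta}\text{ for all }j\Big\}.$$

Write $\Omega^*=E(H^*H^{*T})$. The next result has exactly the hypotheses of their main theorem.

**Corollary 2.1** *Let Assumptions 1–5 hold and let $\Omega^*$ be invertible. The published conclusion*

$$\sqrt n(\hat\beta-\beta_0)\to_d N\big(0,\sigma^2(\Omega^*)^{-1}\big) \tag{2.4}$$

*holds if and only if*

*(i) $|g_{rj}|\le C_3j^{-\delta}$ for all $r$ and $j$, and*

*(ii) $\sqrt n\,b_m\to0$.*

**Remark 2.1** Condition (i) says that $H^*=H$. Tang and Jin use it when they treat $H^*$ as uncorrelated with the scores, as in their (A.12). One may also read their definition as allowing $C_3$ to vary over $\mathcal G$. The class is then dense in the closed span of the scores, and the existence of the $G_r^*$ already implies (i) for some $C_3$.

**Remark 2.2** Under (i), $\|b_m\|=O(\lambda_mm^{1-2\delta})$. If $\lambda_j\asymp j^{-\tau}$ and $m\asymp n^{1/(\tau+2\delta)}$, as in the rate results of Tang and Jin, then $\sqrt n\|b_m\|=O(m^{1-\delta-\tau/2})$ and (ii) is automatic. Both conditions also hold when $Z$ is uncorrelated with $X$.

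The same argument gives the rate for the slope function.

**Theorem 2.2** *Under the conditions of Theorem 2.1,*

$$\|\hat\gamma-\gamma\|^2=O_p\Big(\frac m{n\lambda_m}+m^{1-2\delta}\Big). \tag{2.5}$$

This bound retains two of the four terms in Theorem 2.2 of Tang and Jin. It requires neither (i) nor (ii).

## 3 Variable selection for the partial functional linear model

Suppose that $\beta_0=(\beta_{01}^T,0^T)^T$, where the $d_1$ entries of $\beta_{01}$ are nonzero. Consider a penalty whose derivative $p'_\nu\ge0$ is at least $a_1\nu$ on $[0,a_2\nu]$ and vanishes on $[a\nu,\infty)$, for constants $a_1>0$ and $a>a_2>0$. This covers the folded concave penalties used by Tang and Jin. Their penalized estimator is

$$\hat\beta_{\rm PLS}=\arg\min_\beta\Big\{\|\tilde Y-\tilde Z\beta\|^2+n\sum_{r=1}^dp'_{\nu_n}(|\hat\beta_r|)\,|\beta_r|\Big\}. \tag{3.1}$$

Partition it into $\hat\beta_{\rm PLS1}$ and $\hat\beta_{\rm PLS2}$ in the same way as $\beta_0$, and let $\Omega_1$ be the leading $d_1\times d_1$ block of $\Omega$.

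**Theorem 3.1** *Assume the conditions of Theorem 2.1, and let $\sqrt n\,b_m\to0$, $\nu_n\to0$ and $\sqrt n\,\nu_n\to\infty$. Then $\Pr(\hat\beta_{\rm PLS2}=0)\to1$ and*

$$\sqrt n(\hat\beta_{\rm PLS1}-\beta_{01})\to_d N(0,\sigma^2\Omega_1^{-1}).$$

## 4 A counterexample

We show that the published hypotheses do not imply (ii), even when (i) holds. Let $d=1$, and let $(\phi_j)$ be the cosine basis of $L_2[0,1]$. Take independent variables $\xi_j\sim N(0,j^{-2})$ and $\eta,\varepsilon\sim N(0,1)$, and set

$$X=\sum_j\xi_j\phi_j,\qquad \gamma_j=j^{-2},\qquad Z=\eta+C_3\sum_jj^{-2}\xi_j,\qquad m=\lceil n^{1/12}\rceil.$$

Assumptions 1–5 hold with $\varphi(x)=x^2$ and $\delta=2$; in particular, $m/(\sqrt n\lambda_m)\sim n^{-1/4}$. Also $H^*=H=\eta$, so $\Omega^*=\Omega=1$. However,

$$\sqrt n\,b_m=C_3\sqrt n\sum_{j>m}j^{-6}\sim\frac{C_3}5\,n^{1/12}.$$

By Theorem 2.1, $\sqrt n(\hat\beta-\beta_0)\to+\infty$ in probability, so (2.4) fails. Remark A.1 identifies the faulty step in the published proof.

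## 5 Appendix: Proofs

Assumptions 1–5 are in force, and $C$ denotes constants that do not depend on $n$ or $j$. Matrices carry the Frobenius norm, and operators on $L_2(\mathcal T)$ carry the operator norm.

Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the spans of $\phi_1,\ldots,\phi_m$ and $\hat\phi_1,\ldots,\hat\phi_m$. Define $A:L_2(\mathcal T)\to\mathbb R^n$ by $Ah=(\langle X_i,h\rangle)_{i\le n}$. The vectors $A\hat\phi_k$ are orthogonal, with squared lengths $n\hat\lambda_k$. When $\hat\lambda_m>0$, the matrix $P$ is therefore the orthogonal projection onto the span of the first $m$ of them, and

$$PA=A\hat\Pi,\qquad \|Ah\|^2=n\sum_k\hat\lambda_k\langle h,\hat\phi_k\rangle^2. \tag{A.1}$$

For independent copies $U_i$ of a random element $U$ of a Hilbert space, $E\|n^{-1}\sum_iU_i-EU\|^2\le E\|U\|^2/n$. Put $\Delta=\hat K-K$, and apply this bound to the kernel $X(t)X(t')$ and to $\xi_jX$. Since $E\|X\|^4<\infty$ and $E\xi_j^4\le C_1\lambda_j^2$, we obtain

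$$E\|\Delta\|^2\le C/n,\qquad E\|\Delta\phi_j\|^2\le C\lambda_j/n. \tag{A.2}$$

We cut the indices at $s=m+1/2$ and the spectrum at $\mu=m\lambda_m/s$, noting that $2\lambda_m/3\le\mu<\lambda_m$. By Assumption 2, $\varphi(x)/x$ is nondecreasing, so $j\lambda_j$ is nonincreasing. Hence

$$\frac{\lambda_j}\mu\ge\frac sj>1\quad(j\le m),\qquad \frac{\lambda_j}\mu\le\frac sj<1\quad(j>m). \tag{A.3}$$

In particular, $\lambda_m-\mu$ and $\mu-\lambda_{m+1}$ are both at least $\mu/(2m+2)$. Weyl's inequality states that $\sup_k|\hat\lambda_k-\lambda_k|\le\|\Delta\|$, and $\|\Delta\|=o_p(\mu/m)$ by (A.2) and Assumption 4. Thus the event

$$\mathcal E=\{\hat\lambda_m>\mu>\hat\lambda_{m+1}\}$$

has probability tending to one. It depends only on the $X_i$, and we work on it from now on.

**Lemma A.1** *Let $h$ be nonrandom, possibly depending on $n$, with $|\langle h,\phi_j\rangle|\le Cj^{-3/2}$ for all $j$. Then $\|A(\hat\Pi-\Pi)h\|=o_p(1)$.*

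*Proof* Let $N_j$ be the set of indices $k$ on the opposite side of $s$ from $j$. The function $(\hat\Pi-\Pi)\phi_j$ equals $-(I-\hat\Pi)\phi_j$ if $j\le m$, and $\hat\Pi\phi_j$ if $j>m$. Together with the eigenvalue equations, this gives

$$(\hat\Pi-\Pi)\phi_j=\pm\sum_{k\in N_j}\langle\hat\phi_k,\phi_j\rangle\hat\phi_k,\qquad (\hat\lambda_k-\lambda_j)\langle\hat\phi_k,\phi_j\rangle=\langle\hat\phi_k,\Delta\phi_j\rangle.$$

For $k\in N_j$, the number $\mu$ lies strictly between $\lambda_j$ and $\hat\lambda_k$. The function $x/(x-\lambda_j)^2$ of $x\ge0$ increases as $x$ approaches $\lambda_j$ from either side. So (A.1) and Bessel's inequality yield

$$\|A(\hat\Pi-\Pi)\phi_j\|^2=n\sum_{k\in N_j}\frac{\hat\lambda_k\langle\hat\phi_k,\Delta\phi_j\rangle^2}{(\hat\lambda_k-\lambda_j)^2}\le\frac{n\mu\|\Delta\phi_j\|^2}{(\mu-\lambda_j)^2}. \tag{A.4}$$

By (A.2), and then by (A.3) and the same monotonicity for $x/(x-1)^2$,

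$$E\big[1_{\mathcal E}\|A(\hat\Pi-\Pi)\phi_j\|\big]\le C\frac{\sqrt{\mu\lambda_j}}{|\mu-\lambda_j|}\le C\frac{\sqrt{sj}}{|j-s|}.$$

The triangle inequality now gives

$$E\big[1_{\mathcal E}\|A(\hat\Pi-\Pi)h\|\big]\le C\sqrt s\sum_{j\ge1}\frac1{j|j-s|}\le C\frac{\log(2s)}{\sqrt s}\to0.$$

Here the summand is bounded by $s^{-1}(j^{-1}+|j-s|^{-1})$ for $j\le2s$, and by $2j^{-2}$ for $j>2s$. □

**Lemma A.2** $\|\tilde Z-\mathbf H\|^2=o_p(n)$.

*Proof* We may treat each column separately, so let $d=1$. Put

$$h=\sum_{j\le m}g_j\phi_j,\qquad V=Z-\langle X,h\rangle,\qquad \rho=\sum_{j\ge1}\min(\lambda_j,\mu)\,g_j^2.$$

Since $\mu\to0$ and $\sum_j\lambda_jg_j^2<\infty$, dominated convergence gives $\rho\to0$. As $V=H+\sum_{j>m}g_j\xi_j$, we have

$$\mu\|h\|^2\le\rho,\qquad E(V-H)^2\le\rho,\qquad \|E(VX)\|^2=\sum_{j>m}\lambda_j^2g_j^2\le\mu\rho.$$

By (A.1),

$$\tilde Z-\mathbf H=A(I-\hat\Pi)h+(\mathbf V-\mathbf H)-P\mathbf V.$$

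The first term has squared norm at most $n\hat\lambda_{m+1}\|h\|^2\le n\rho$. The second has expected squared norm at most $n\rho$. For the third,

$$\frac1n\|P\mathbf V\|^2=\sum_{k\le m}\frac1{\hat\lambda_k}\Big\langle\hat\phi_k,\frac1n\sum_iV_iX_i\Big\rangle^2\le\frac1\mu\Big\|\frac1n\sum_iV_iX_i\Big\|^2.$$

Assumptions 1 and 5 give $E(V^2\|X\|^2)\le C(1+\|h\|^2)\le C/\mu$. The right side therefore has expectation at most $\rho+C/(n\mu^2)$, which tends to zero by Assumption 4. □

**Proof of Theorem 2.1** Lemma A.2 and the law of large numbers for $n^{-1}\mathbf H^T\mathbf H$ give $\hat\Omega\to_p\Omega$. Since $\mathbf Y=A\gamma+\mathbf Z\beta_0+\boldsymbol\varepsilon$, (A.1) gives

$$\tilde Z^T(\tilde Y-\tilde Z\beta_0)=\mathbf H^T\boldsymbol\varepsilon+(\tilde Z-\mathbf H)^T\boldsymbol\varepsilon+\mathbf Z^TA(I-\Pi)\gamma-\mathbf Z^TA(\hat\Pi-\Pi)\gamma. \tag{A.5}$$

Given the covariates, the second term has mean square $\sigma^2\|\tilde Z-\mathbf H\|^2=o_p(n)$, so it is $o_p(\sqrt n)$.

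The third term is a sum of $n$ independent copies of $Z\langle X,(I-\Pi)\gamma\rangle$. This vector has mean $b_m$ and mean square at most $C\|(I-\Pi)\gamma\|^2\to0$. Hence the third term is $nb_m+o_p(\sqrt n)$.

The fourth term is $o_p(\sqrt n)$ by Lemma A.1, because $\|\mathbf Z\|=O_p(\sqrt n)$.

The left side of (A.5) equals $n\hat\Omega(\hat\beta-\beta_0)$. Therefore

$$\hat\Omega\,\sqrt n\big(\hat\beta-\beta_0-\hat\Omega^{-1}b_m\big)=n^{-1/2}\mathbf H^T\boldsymbol\varepsilon+o_p(1).$$

The right side converges in distribution to $N(0,\sigma^2\Omega)$ by the central limit theorem, and (2.3) follows. □

This completes the proof of the main theorem. The rest of the Appendix concerns its consequences.

**Remark A.1** Display (A.24) of Tang and Jin asserts that $\tilde Z^TAh=o_p(\sqrt n)$ for $h=(I-\Pi)\gamma$. In fact, Lemma A.1 and the calculation above give

$$\tilde Z^TAh=\mathbf Z^TAh-\mathbf Z^TA(\hat\Pi-\Pi)h=nb_m+o_p(\sqrt n).$$

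**Proof of Corollary 2.1** By orthogonality,

$$E\Big(Z_r-\sum_jc_j\xi_j\Big)^2=EH_r^2+\sum_j\lambda_j(g_{rj}-c_j)^2.$$

So the coefficient $g_{rj}^*$ of $G_r^*$ is the point of $[-C_3j^{-\delta},C_3j^{-\delta}]$ nearest to $g_{rj}$, and

$$\Omega^*=\Omega+\sum_j\lambda_j(g_j-g_j^*)(g_j-g_j^*)^T.$$

Thus (i) is equivalent to $\Omega^*=\Omega$, and sufficiency follows from Theorem 2.1.

For necessity, assume (2.4). Suppose first that $\Omega$ is invertible. Comparing (2.3) with (2.4) shows that $\sqrt n\,b_m$ is bounded. Along any subsequence on which it converges, say to $b$, the limit law of $\sqrt n(\hat\beta-\beta_0)$ is $N(\Omega^{-1}b,\sigma^2\Omega^{-1})$. Hence $b=0$ and $\Omega=\Omega^*$, which gives (i) and (ii).

It remains to exclude $\Omega u=0$ for a unit vector $u$. The proof that $\hat\Omega\to_p\Omega$ did not use invertibility, so in that case

$$v^2:=u^T\hat\Omega^{-1}u\ge(u^T\hat\Omega u)^{-1}\to_p\infty.$$

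Then (2.4) implies $T_n:=\sqrt n\,u^T(\hat\beta-\beta_0)/v\to_p0$. Given the covariates, however, $T_n$ is a constant plus $\sum_iw_i\varepsilon_i$ with $\sum_iw_i^2=1$. Choose $\theta>0$ such that $|Ee^{\mathrm ix\varepsilon}|\le e^{-\sigma^2x^2/4}$ for $|x|\le\theta$. The conditional characteristic function of $T_n$ at $\theta$ then has modulus at most $e^{-\sigma^2\theta^2/4}<1$. This contradicts $T_n\to_p0$. □

**Proof of Theorem 2.2** By the Cauchy–Schwarz inequality, $\|b_m\|^2\le E\|Z\|^2\sum_{j>m}\lambda_j\gamma_j^2\le C\mu m^{1-2\delta}$. Theorem 2.1 then gives $\|\hat\beta-\beta_0\|^2=O_p(n^{-1}+\mu m^{1-2\delta})$.

The function $\hat\gamma$ lies in the range of $\hat\Pi$ and satisfies $A\hat\gamma=P(\mathbf Y-\mathbf Z\hat\beta)$. Since $\|P\boldsymbol\varepsilon\|^2$ has conditional mean $\sigma^2m$, (A.1) yields

$$n\mu\|\hat\gamma-\hat\Pi\gamma\|^2\le\|A(\hat\gamma-\hat\Pi\gamma)\|^2=\|P\boldsymbol\varepsilon-P\mathbf Z(\hat\beta-\beta_0)\|^2=O_p(m+n\mu m^{1-2\delta}).$$

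The right side of (A.4) also bounds $n\mu\|(\hat\Pi-\Pi)\phi_j\|^2$, because $|\hat\lambda_k-\lambda_j|\ge|\mu-\lambda_j|$ for $k\in N_j$. Summing as in Lemma A.1 gives $n\mu\|(\hat\Pi-\Pi)\gamma\|^2=o_p(1)$. Finally, $\|(I-\Pi)\gamma\|^2\le Cm^{1-2\delta}$. These three bounds imply (2.5). □

**Proof of Theorem 3.1** We use the standard optimality argument for one-step penalized estimators; see Zou and Li (2008) and Fan et al. (2014). Let $\check\beta=(\check\beta_1^T,0^T)^T$, where $\check\beta_1$ is the estimator (2.1) computed from the first $d_1$ covariates. Theorem 2.1, applied to this submodel and to the full model, gives

$$\sqrt n(\check\beta_1-\beta_{01})\to_dN(0,\sigma^2\Omega_1^{-1}),\qquad \hat\beta-\beta_0=O_p(n^{-1/2}).$$

With probability tending to one, the weight $p'_{\nu_n}(|\hat\beta_r|)$ is therefore zero for $r\le d_1$ and at least $a_1\nu_n$ for $r>d_1$.

The gradient of the quadratic part of (3.1) at $\check\beta$ is $2n\hat\Omega(\check\beta-\hat\beta)=O_p(\sqrt n)=o_p(n\nu_n)$. Its first $d_1$ coordinates vanish by the definition of $\check\beta$. With probability tending to one, zero is thus a subgradient of the objective at $\check\beta$, and the objective is strictly convex. On that event, $\hat\beta_{\rm PLS}=\check\beta$. □

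## References

Cardot, H., Mas, A., Sarda, P.: CLT in functional linear regression models. Probab. Theory Relat. Fields **138**, 325–361 (2007)

Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. **7**, 1–46 (1970)

Fan, J., Xue, L., Zou, H.: Strong oracle optimality of folded concave penalized estimation. Ann. Stat. **42**, 819–849 (2014)

Hall, P., Horowitz, J.L.: Methodology and convergence rates for functional linear regression. Ann. Stat. **35**, 70–91 (2007)

Kong, D., Xue, K., Yao, F., Zhang, H.H.: Partially functional linear regression in high dimensions. Biometrika **103**, 147–159 (2016)

Reiß, M., Wahl, M.: Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Stat. **48**, 1098–1123 (2020)

Rice, J.: Convergence rates for partially splined models. Stat. Probab. Lett. **4**, 203–208 (1986)

Robinson, P.M.: Root-N-consistent semiparametric regression. Econometrica **56**, 931–954 (1988)

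Shin, H.: Partial functional linear regression. J. Stat. Plan. Inference **139**, 3405–3418 (2009)

Shin, H., Lee, M.H.: On prediction rate in partial functional linear regression. J. Multivar. Anal. **103**, 93–106 (2012)

Speckman, P.: Kernel smoothing in partial linear models. J. R. Stat. Soc. B **50**, 413–436 (1988)

Tang, Q.: Estimation for semi-functional linear regression. Statistics **49**, 1262–1278 (2015)

Tang, Q., Jin, P.: Estimation and variable selection for partial functional linear regression. AStA Adv. Stat. Anal. **103**, 475–501 (2019)

Wahl, M.: A note on the prediction error of principal component regression. arXiv:1811.02998 (2018)

Yan, S., Yao, F.: Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228 (2026)

Zou, H., Li, R.: One-step sparse estimates in nonconcave penalized likelihood models. Ann. Stat. **36**, 1509–1533 (2008)
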